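# How to skip past packet contents and still count their repeats

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream monitor can skip most of its input and still estimate the self-join size, but it pays in memory. With $S$ words it must read about a $1/S$ fraction of the items. We ask what happens when the items are the $n$ overlapping $q$-grams of a text, as in packet content analysis, and the monitor may choose which symbols to read within a window of $O(q)$ symbols.

Overlap turns out to be worth a factor of $\sqrt q$. Fix small constants $\varepsilon$ and $\gamma$, and allow an error of $\varepsilon$ times the number of pairs of $q$-grams within Hamming distance $\gamma q$. For $q\gg\log n$ and $\mathrm{polylog}(n)\le S\le\sqrt n/q$, reading $n/(S\sqrt q)$ symbols is sufficient and necessary, up to polylogarithmic factors. The algorithm works for every text, including periodic and nearly periodic ones. The gain disappears if the skips ignore nearby contents. Over large alphabets, it also disappears if relative error is required on all texts.

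## 1. Introduction

Bhattacharyya, Madeira, Muthukrishnan and Ye [4] proposed *skipping* part of a stream to speed up a sketch. They applied it to self-join size estimation and, separately, to finding frequent $q$-grams in packet contents. On $q$-grams their competitor was *value sampling* [20], which keeps the $q$-grams whose fingerprints match a mask. Value sampling makes the same choices in every copy of a repeated string, but it reads everything. Skipping reads little, but its choices in different copies are unrelated.

This comparison suggests a question. *How much of the contents must be read to estimate the self-join size of their $q$-grams in a given amount of memory?* Three things shape the answer.

**Memory.** If items are sampled at rate $p$, a matching pair survives with probability only $p^2$. Finding the survivors takes memory about $1/p$ [10, 17].

**Overlap.** A long repeat creates many matching pairs. A monitor need only arrive at the same place in both copies, and the symbols it reads can steer it there.

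**Near repeats.** A $q$-gram may be one distinctive symbol in a field of zeros, which gives nothing to steer by. So we measure error against $F_\gamma$, the number of pairs of $q$-grams that differ in at most $\gamma q$ places. The quantity estimated is still the exact self-join size $F$. The error is relative whenever $F_\gamma=O(F)$. ■

We prove the following results, summarized in Table 1.

1. For $S\le\sqrt n/q$, we estimate $F$ within $\varepsilon F_\gamma$ using $\tilde O(S)$ memory and $\tilde O(n/(S\sqrt q))$ reads. In particular, polylogarithmic memory is enough to skip all but a $\tilde O(1/\sqrt q)$ fraction of the text.

2. We prove a lower bound that matches up to polylogarithmic factors when $q\gg\log n$. It holds even for binary texts with $F_\gamma=O(F)$.

3. We show that $\Omega(n/S)$ reads are needed by *blind* algorithms, whose skips ignore nearby contents. Over large alphabets, the same bound holds for any constant-factor approximation of $F$.

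| Skipping | Guarantee | Reads |
|---|---|---|
| unrestricted | $F\pm\varepsilon F_\gamma$ | $\tilde\Theta(n/(S\sqrt q))$ |
| blind | $F\pm\varepsilon F_\gamma$ | $\tilde\Theta(n/S)$ |
| unrestricted, large alphabet | constant factor | $\Omega(n/S)$ |

Table 1. Reads at memory $S$, for fixed small $\varepsilon,\gamma$, $q\gg\log n$ and $\mathrm{polylog}(n)\le S\le\sqrt n/q$.

Section 2 fixes the model. Section 3 develops the skipping rule, and Section 4 turns it into an estimator. The lower bounds are in Section 5. Section 6 covers related work and Section 7 concludes.

## 2. Preliminaries

The input is a text $x[0],\ldots,x[n+q-2]$ over an alphabet of size at most $\mathrm{poly}(n)$. A *start* is an index $0\le j<n$, and $g_j$ is the $q$-gram that begins there. Let $\boldsymbol V[g]$ be the number of occurrences of $g$. The self-join size is $F=\sum_g\boldsymbol V[g]^2$.

Let $\mathrm{dist}(i,j)$ be the Hamming distance between $g_i$ and $g_j$. Define
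$$N(j)=|\{i:\mathrm{dist}(i,j)\le\gamma q\}|,\qquad F_\gamma=\sum_jN(j).$$
Then $n\le F\le F_\gamma$ and $\boldsymbol V[g]\le\sqrt F$. Also,
$$|\mathrm{dist}(i+s,j+s)-\mathrm{dist}(i,j)|\le|s|.\tag{1}$$
A word has $O(\log n)$ bits. The notation $\tilde O$ hides polynomials in $\log n$, $1/\varepsilon$ and $1/\gamma$. "With high probability" means with probability $1-O(1/n)$.

### 2.1. The Skipping Model

In step $k=0,1,\ldots$, the positions in $[kq,(k+3)q)$ are available, as in a packet buffer. The algorithm may read any of them adaptively and compute freely. Its *memory* is the state that it carries to the next step. We count reads and memory.

Random seeds and the step number are free. Our algorithm needs only $\tilde O(\sqrt q)$ words of stored seeds.

An algorithm is *blind* if the decision to read a position never depends on the symbols within distance $2q$ of it. Uniform downsampling is blind. So is the $L_1$-based rule that [4] applies to $q$-grams.

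### 2.2. Tools

**Sketches.** Using $O(s\log n)$ words, Count Sketch [8] estimates all coordinates of a vector $v$ within $\|v\|_2/\sqrt s$, at all times and with high probability. Using $O(\log n)$ words, the AMS sketch [1] estimates $\|v\|_2^2$ within a factor of 2 with high probability. We compare $q$-grams by random fingerprints of $O(1)$ words, which are collision-free with high probability.

**Bernstein's inequality** [5, Chapter 2]. Let $G$ have mean $\nu$. The average of $M$ independent copies exceeds $\nu+\sqrt{2vr/M}+Br/M$ with probability at most $e^{-r}$, under any one of these conditions:

- (B1) $\mathrm{Var}\,G\le v$ and $G-\nu\le B$.
- (B2) $\mathbf E|G|^k\le k!\,vB^{k-2}/2$ for all $k\ge2$.
- (B3) $G\ge0$, $v=\nu B$, and $\mathbf E\,G^k\le\prod_{i=0}^{k-1}(\nu+iB)$ for all $k$. These products are the moments of a gamma distribution.

**Finner's inequality** [12]. Let $f_1,f_2,\ldots$ be nonnegative functions of independent variables, with each variable used by at most $c$ functions. Then $\mathbf E\prod_sf_s^{1/c}\le\prod_s(\mathbf Ef_s)^{1/c}$.

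## 3. Skipping Along Trails

Our skips follow a pseudorandom walk whose jumps are determined by the text. Walks in two copies of a string stay together once they meet. The difficulty is that a text resembling its own shifts makes the jumps dependent. We therefore first find the shifts at which this can happen, and then keep the walks short enough to avoid them.

Put $\beta=\gamma q/20$. Let $J$ be the largest power of two such that $L=4J^2\le\varepsilon\beta/2$. Tile the starts in $[L,n-3L)$ with *blocks* of $L$ consecutive starts, discarding a last incomplete block. The *reach* of a block $P=[s,s+L)$ is $[s,s+2L)$.

### 3.1. Labels and Near-Periods

**Labels.** Draw $O(\gamma^{-1}\log n)$ offsets $o$ uniformly from $[0,q-L)$. The *label* $y[p]$ is the tuple of symbols $x[p+o]$. The labels of the positions in $[j,j+L]$ are functions of $g_j$.

**Near-periods.** For a block $P=[s,s+L)$ we estimate $\mathrm{dist}(s,s+d)$ for all $1\le d\le2L$. Write $d=Ja-b$ with $1\le a\le8J$ and $0\le b<J$. For $O(\gamma^{-2}\log n)$ uniform offsets $o\in[0,q)$, compare $x[s+o+b]$ with $x[s+o+Ja]$. Let $\hat a_d$ be $q$ times the fraction of mismatches. Each offset costs $9J$ reads for all $d$ together.

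For a $q$-gram $g$, let $a_d(g)$ count the indices $o<q-d$ with $g[o]\ne g[o+d]$. Define three subsets of $[1,2L]$:
$$\mathcal D_P=\{d:\hat a_d\le5\beta\},\quad \mathcal D(g)=\{d:a_d(g)\le9\beta\},\quad \mathcal D_P^+=\{d:\hat a_d\le13\beta\}.$$

**Lemma 1.** With high probability, the following hold for all blocks $P$ and all $j\in P$.

(a) If $y[p]=y[p']$, then $\mathrm{dist}(p,p')\le2\beta$.

(b) Two distinct positions in the reach of $P$ with equal labels differ by an element of $\mathcal D_P$.

(c) $\mathcal D_P\subseteq\mathcal D(g_j)\subseteq\mathcal D_P^+$ and $|\mathcal D_P^+|+1\le N(j)$.

PROOF. If $\mathrm{dist}(p,p')>2\beta$, more than $\beta$ mismatches lie in the first $q-L$ places. Each label offset finds one with probability at least $\gamma/20$. A union bound gives (a).

The mean of $\hat a_d$ is $\mathrm{dist}(s+b,s+b+d)$. By Hoeffding's inequality and (1), every $\hat a_d$ is within $2\beta$ of $\mathrm{dist}(s,s+d)$. If $y[p]=y[p+d]$ in the reach, then (a) and (1) give $\mathrm{dist}(s,s+d)\le3\beta$. This proves (b).

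Finally, $\hat a_d$ is within $3\beta$ of $\mathrm{dist}(j,j+d)$, and hence within $4\beta$ of $a_d(g_j)$. This gives the inclusions. Every $d\in\mathcal D_P^+$ has $\mathrm{dist}(j,j+d)\le16\beta\le\gamma q$, which completes (c). ■

The same offsets serve all blocks. From now on we fix them so that Lemma 1 holds.

### 3.2. Trails

Let $t\le J$ be a power of two. A $3t$-wise independent hash function gives each label a uniform *jump* in $[J,2J)$. Independently of the jump, it *marks* the label with probability $1/t$.

The *trail* of a start $j$ begins at $j$ and repeatedly advances by the jump of its current label. It *ends* at the first marked label, at a position $e(j)$. It is abandoned if none of its first $t$ positions is marked. A trail spans fewer than $2tJ\le L/2$ positions, so its shape and its labels depend only on $g_j$.

A set of positions is *$\mathcal D$-free* if no two of them differ by an element of $\mathcal D$. A start $j\in P$ is *valid* if its trail ends and is $\mathcal D_P$-free. For valid $j$:

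- its *token* is $y[e(j)]$;
- its *cell* $C(j)$ is the set of valid $i\in P$ with $e(i)=e(j)$;
- $\mu(j)$ is the number of valid $i\in P$ with the same token as $j$.

For invalid $j$, put $C(j)=\emptyset$ and $\mu(j)=0$. Call $j$ *good* if its trail ends, the trail is $\mathcal D(g_j)$-free, and $|C(j)|\ge c_0t^2$. Here $c_0>0$ is a small absolute constant.

**Example 1.** Let $J=t=4$. In a repeated string, suppose the labels at offsets 0, 2 and 6 are unmarked with jumps 6, 4 and 5, and the label at offset 11 is marked. A trail entering one copy at offset 0 visits $0,6,11$. A trail entering another at offset 2 visits $2,6,11$. They start from different $q$-grams and produce the same token. ■

The next lemma shows that $t$ jumps gather about $t^2$ starts at one endpoint. This is the source of the factor $\sqrt q$.

**Lemma 2.** For every text and every $j\in P$:

(a) $\mathbf E|C(j)|=O(t^2)$.

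(b) $\mathbf E\,\mu(j)\le t^2(2|\mathcal D_P|+1)$.

(c) If $t=1$ or $16t(|\mathcal D(g_j)|+1)\le J$, then $j$ is good with probability $\Omega(1)$.

PROOF. (a) We prove a conditional version. Condition on the trail of $j$, and possibly on one other trail from $P$ with the same endpoint. Suppose that their union $\Gamma$ is $\mathcal D_P$-free.

Only the $2tJ$ starts up to $e(j)$ can lie in $C(j)$, and at most $2t$ of them are in $\Gamma$. Follow the trail of any other one, and consider a jump from a position $p\notin\Gamma$. There are three cases.

- The label $y[p]$ equals $y[u]$ for some $u\in\Gamma$. Since $p$ is unmarked, $u$ has a successor $u'\in\Gamma$, and the jump lands at $u'+(p-u)$. By Lemma 1(b), $|p-u|\in\mathcal D_P$. So the landing point is outside $\Gamma$.
- The label occurred earlier on the same trail. Then the start is invalid.
- The label is new. The jump is uniform over $J$ consecutive positions, at most two of which lie in $\Gamma$.

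So the start is valid and reaches $\Gamma$ with probability at most $2t/J$. The conditional mean of $|C(j)|$ is at most $2t+4t^2$.

(b) Condition on a valid trail of $j$. Its labels occupy at most $t(2|\mathcal D_P|+1)$ positions of the reach. A valid start with the same token must visit one of these positions. Suppose that the first one it visits is $p$, after $l<t$ jumps. The preceding labels are distinct and unconditioned. There are at most $J^l$ such paths into $p$, each of probability at most $J^{-l}$. Sum over $p$ and $l$.

(c) If $t<16$, it suffices that $y[j]$ be marked. So let $t\ge16$ and write $\mathcal D=\mathcal D(g_j)$. Let $X$ count the starts $i\in P$ such that the trails of $i$ and $j$ end at the same position and have a $\mathcal D$-free union. We show that $\mathbf EX=\Omega(t^2)$.

Fix $0\le k\le t/4$ and $1\le l\le t/2$, and consider the following experiment. Walk forward through $j=u_0,u_1,\ldots$ with independent uniform jumps, stopping at each point with probability $1/t$. Let $u_z$ be the last point. If $t/4\le z<t/2$, walk $l$ uniform jumps *backward* from $u_k$, arriving at a position $i$. The experiment succeeds if all the points are distinct and form a $\mathcal D$-free set.

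The condition on $z$ has probability $\Omega(1)$. Each new point is uniform over $J$ consecutive positions. For each of the $2|\mathcal D|+1$ forbidden signed differences, including zero, at most two of these positions conflict with an earlier point. Given $z$, the failure probability is thus at most $2t(2|\mathcal D|+1)/J\le1/4$.

If $j$ is in the first half of $P$, take $l\le k/2$. Otherwise take $l\ge2k$. Either choice forces $i\in P$ and leaves $\Omega(t^2)$ pairs $(k,l)$.

A successful outcome describes two trails of at most $t$ positions that first meet at $u_k$. By Lemma 1, distinct positions on them have distinct labels. Hence the hash function produces these trails with $(1-1/t)^l\ge1/2$ times their probability in the experiment. The trails determine $(k,l)$, so summing gives $\mathbf EX=\Omega(t^2)$.

We have $X\le|C(j)|$, so the conditional version of (a) gives $\mathbf EX^2=O(t^2)\,\mathbf EX$. By the Paley–Zygmund inequality, $X\ge\mathbf EX/2$ with probability $\Omega(1)$. In that event $j$ is good. ■

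## 4. Self-Join Size Estimation

Equal tokens only suggest a repeat. To count exact repeats, we occasionally *inspect* a token by reading all the $q$-grams of its block. We first show that few inspections are needed.

### 4.1. Sums over Colliding Pairs

Consider a stream of $m\le n$ tokens containing $Q$ pairs of equal tokens. Each such pair has a score in $[0,1]$, and we want the total score $Z$. A token can be inspected only when it arrives. An inspection yields a *record* of $O(1)$ words, together with the token's score against any stored record of an equal token.

**Lemma 3.** For $0<\delta<1$ and $1\le S\le n$, one can estimate $Z$ within $\delta(Q+m/S)$ with probability $1-\delta$. The number of inspections and the number of stored words and tokens are both $S\cdot\mathrm{poly}(\delta^{-1}\log n)$.

PROOF. We use precision sampling [2]. Let the token value $a$ occur $n_a$ times and have total score $Z_a$. Put $U=\sum_an_a^2=m+2Q$, and let $\kappa$ be a small constant times $\delta^2$.

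Suppose we know a value $\theta=\Theta(\kappa^2U/S)$. To arrange this, run all $O(\log(n/\delta))$ relevant powers of two, halt any run that exceeds its budget, and choose among them at the end with an AMS sketch.

Give the values pairwise independent priorities $r_a$, uniform on a grid in $(0,1]$ with spacing $1/\mathrm{poly}(n/\delta)$. The rounding effects are negligible. Maintain a Count Sketch of the vector $(n_a/\sqrt{r_a})_a$, whose expected squared norm is $O(U\log(n/\delta))$. Within the stated space, all its estimates have error at most $\kappa\sqrt\theta$ with probability $1-\delta/4$. We bound the error on this event.

Start *watching* $a$ at the first occurrence where its estimate is at least $2\kappa\sqrt\theta$. At most $3\kappa\sqrt{\theta r_a}$ occurrences are missed. A watched value has $n_a^2\ge\kappa^2\theta r_a$, so the expected number of watched values is $O(S/\kappa^4)$.

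Let $\hat n_a$ count the occurrences seen while watching. Inspect the $l$th of them with probability $\min(1,\kappa^{-2}/l)$ and store its record. Let $\hat Z_a$ sum the scores of the inspected pairs, each divided by its inspection probability. The output is
$$\sum_{a:\ \hat n_a^2\ge\theta r_a}\hat Z_a\max(1,\theta/\hat n_a^2).$$

Compare this with the ideal sum that uses $n_a$ and $Z_a$. The ideal sum has mean $Z$ and variance at most $\sum_a\theta Z_a^2/n_a^2\le\theta Q$. Its expected error is therefore $O(\kappa\sqrt{UQ/S})=O(\kappa(Q+m/S))$.

A value in the ideal sum has $(1-3\kappa)n_a\le\hat n_a\le n_a$. Its missed pairs score $O(\kappa n_a^2)$. Its occurrences are inspected with probability at least $p=\min(1,\kappa^{-2}/n_a)$. So the variance of $\hat Z_a$ is zero if $p=1$, and is $O(n_a^3/p+n_a^2/p^2)=O(\kappa^2n_a^4)$ otherwise.

Every value in the actual sum is in the ideal sum. A value lies only in the ideal sum with probability $O(\kappa)\min(1,n_a^2/\theta)$. Values with $n_a=1$ contribute zero to both. Hence the expected absolute difference between the sums is $O(\kappa)\sum_{n_a\ge2}n_a^2=O(\kappa Q)$. Markov's inequality, applied to the error and to the resources, completes the proof. ■

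### 4.2. The Estimator

For each power of two $D\le4L$, called a *class*, we create $O(\log n)$ *instances* with independent trail hash functions. Let $\eta$ be $\varepsilon/100$ divided by the total number of instances. An instance of class $D$ uses
$$t=\max\Big(1,\frac J{16D}\Big),\qquad\sigma=\frac\eta{t^2D},\qquad\rho=\frac\sigma S.$$
Note that $tD\ge J/16$ and $t^2D\le4L$. A block $P$ *takes part* in class $D$ if
$$|\mathcal D_P|<D\le2(|\mathcal D_P^+|+1).$$
For a given instance, let $I$ be the set of valid starts in the blocks that take part.

The class of a start $j$ is the least power of two exceeding $|\mathcal D(g_j)|$. We *assign* $j$ to the first instance of its class in which it is good. By Lemma 2(c), with high probability every start in every block is assigned.

Let $i,j\in I$, with $i$ in an earlier block than $j$. Define $Y(i,j)=1/|C(j)|$ if $C(j)$ contains a start $j'$ that is assigned to this instance and has $g_{j'}=g_i$. In all other cases put $Y(i,j)=0$. A nonzero value implies that $i$ and $j$ have equal tokens. Moreover, $Y(i,j)\le\min(1,1/(c_0t^2))$.

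**Update Procedure:** Each instance makes $\lceil\eta^{-4}\rceil$ runs, with independent sampling. A run handles a block $P$ as follows.

1. With probability $1-1/S$, skip the block.
2. Compute $\mathcal D_P$ and $\mathcal D_P^+$. If the block does not take part, stop.
3. Sample each start with probability $\sigma$, follow the trails, and keep the valid starts.
4. Drop all kept starts that share a token with another kept start of the block.
5. Pass the remaining tokens to Lemma 3, with $\delta=\eta^6$ and scores $c_0t^2Y(i,j)$.

To inspect the token of $j$, read the $O(q)$ symbols covered by the $q$-grams of its block. These determine $C(j)$ and the assignments of its members. The record is the fingerprint of $g_j$.

**Query Procedure:** Divide the result of each run by $c_0t^2\rho^2$, and average over the runs of each instance. Output $\tilde F$, which is $n$ plus twice the sum of these averages.

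**Accuracy Analysis.** Shorter trails produce more tokens and hence more noise. They are used only where near-periods are plentiful, and these near-periods enlarge $F_\gamma$ by the same factor.

**Theorem 1.** Let $0<\varepsilon,\gamma<1$, $q\ge c_1/(\varepsilon\gamma)$ and $1\le S\le\sqrt n/q$, where $c_1$ is an absolute constant. Run the estimator with a small constant multiple of $\varepsilon$. On every text, $|\tilde F-F|\le\varepsilon F_\gamma$ with probability at least $3/4$.

PROOF. For each instance put $W=\sum_{i,j}Y(i,j)$. We first relate these sums to $F$, and then bound the three errors made in estimating them.

*The target.* Suppose that $j'$ is assigned to the instance, and that $g_i=g_{j'}$ for a start $i$ in an earlier block. The trail of $i$ is a translate of the trail of $j'$, so it ends and is $\mathcal D(g_i)$-free. By Lemma 1(c), $i$ is valid and its block takes part. The same holds for $j'$.

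A cell contains at most one occurrence of a given $q$-gram, because the $q$-gram determines the distance to the endpoint. Thus $W$ counts exactly these pairs $(i,j')$. Consequently $n+2\sum W$ counts all ordered matching pairs except those of two kinds.

The first kind has a start outside the blocks. There are $O(L\sqrt F)=O(\varepsilon F)$ such pairs, since $L\le\varepsilon\sqrt n$.

The second kind has two distinct starts in one block. If $j$ is in such a pair, then $g_j$ has least period $\pi<L$, and $j$ has at most $L/\pi$ partners in its block. Shifting $j$ by $k\pi$ in either direction changes at most $k\pi$ symbols of its $q$-gram. In at least one direction, all shifts up to $\gamma q$ are starts. So $N(j)\ge\gamma q/\pi$, and the second kind contributes at most $\varepsilon F_\gamma$.

*Sampling.* Fix the trails. Let $\xi_i=1/\rho$ if $i$ is sampled in a given run, and $\xi_i=0$ otherwise. Then $\hat W=\sum Y(i,j)\xi_i\xi_j$ has mean $W$. Different blocks are independent. Within a block,
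$$\mathbf E\Big(\sum_{i\in P}\alpha_i\xi_i\Big)^2\le S\Big(\Big(\sum\alpha_i\Big)^2+\frac1\sigma\sum\alpha_i^2\Big)\le\Lambda\sum\alpha_i^2$$
for all real $\alpha_i$, where $\Lambda=S(L+1/\sigma)=O(\sqrt n/\eta)$.

Let $R_i=\sum_j(Y(i,j)+Y(j,i))$. Every row sum and column sum of $Y$ is at most $\max_g\boldsymbol V[g]$. So $R_i\le2\sqrt F$, and also $\sum_iR_i\le F$. Expand $\hat W$ in the variables $\xi_i-1$. The terms belonging to different blocks or pairs of blocks are orthogonal, which gives
$$\mathrm{Var}\,\hat W\le\Lambda\sum_iR_i^2+\Lambda^2\sum_{i,j}Y(i,j)^2\le2\Lambda F^{3/2}+\Lambda^2F=O(F^2/\eta^2).$$
After averaging over the runs, the expected error is $O(\eta F)$.

*Dropping.* Step 4 removes a sampled start $i$ with probability at most $\sigma\mu(i)$. Since $\mu$ is constant on cells, the expected loss from $\hat W$ is at most $\sigma\sum_{i\in I}\boldsymbol V[g_i]\mu(i)$. By Lemma 2(b), its mean over the trails is at most $2\sigma t^2DF=2\eta F$.

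*Summarizing.* If a position $e'$ is an endpoint with the same label as $e(j)$, then $j+e'-e(j)$ is counted in $N(j)$, by Lemma 1(a) and (1). Each endpoint serves at most two cells. So at most $2N(j)$ cells carry the token of $j$.

Apply Cauchy–Schwarz to the cells of each token. The number of pairs in $I$ with equal tokens is then at most $2\sum_j|C(j)|N(j)$. By Lemma 2(a), this has mean $O(t^2F_\gamma)$.

After step 4, equal tokens come from different blocks. Hence $\mathbf EQ=O(\rho^2t^2F_\gamma)$. Every start in a block that takes part has $D\le2N(j)$, so $|I|\le2F_\gamma/D$ and $\mathbf Em\le2\rho F_\gamma/D$. The rescaled error bound of Lemma 3 thus has mean
$$\frac{\delta\,\mathbf E(Q+m/S)}{c_0t^2\rho^2}=O(\delta F_\gamma)\Big(1+\frac1{\sigma t^2D}\Big)=O(\eta F_\gamma).$$

With probability at least $0.99$, no use of Lemma 3 fails. The error bounds, summed over all instances, have mean $O(\varepsilon F_\gamma)$. Markov's inequality and a rescaling of $\varepsilon$ finish the proof. ■

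**Read & Space Analysis.**

**Theorem 2.** Under the hypotheses of Theorem 1, error $\varepsilon F_\gamma$ is achieved with probability at least $2/3$ using $\tilde O(S)$ words and $\tilde O(n/(S\sqrt q))$ reads in the worst case. A blind algorithm achieves it using $\tilde O(S)$ words and $\tilde O(n/S)$ reads.

PROOF. There are $\tilde O(1)$ runs, and each carries only the state of Lemma 3.

In expectation, a run examines at most $n/(SL)$ blocks. For each of them, step 2 costs $\tilde O(J)$ reads. Step 3 computes at most $\sigma Lt=\eta L/(tD)=O(J)$ labels in expectation. The total is $\tilde O(n/(SJ))=\tilde O(n/(S\sqrt q))$.

Inspections cost $\tilde O(Sq)$ reads, and $Sq\le n/(Sq)$. Halting at 100 times the expected cost makes the bound hold in the worst case.

For the blind algorithm, set $t=1$ in every class. In each block that passes step 1, read all the $O(q)$ symbols that the later steps could need. The proof of Theorem 1 is unchanged, and inspections need no further reads. ■

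## 5. Lower Bounds

**Theorem 3.** There are constants $\varepsilon_0,c_2>0$ such that the following holds for $4\le q\le\sqrt n$. Suppose that an algorithm carries $S\ge\log n$ bits, reads at most $T$ symbols of any text, and succeeds with probability $2/3$.

(a) Let $\gamma\le1/8$, $q\ge c_2\log n$ and $S\le n/q^{3/2}$. If the algorithm estimates $F$ within $\varepsilon_0F_\gamma$ on binary texts, then
$$T=\Omega\Big(\frac n{S\sqrt q\,\log^2n}\Big).$$

(b) If the algorithm in (a) is blind, then $T=\Omega(n/S)$.

(c) If the algorithm approximates $F$ within a fixed constant factor on all texts over an alphabet of size $2n^3$, then $T=\Omega(n/S)$.

All three parts use one potential function argument, which reduces the problem to a single packet.

### 5.1. The Hard Texts

The text contains $m=\lfloor n/(6q)\rfloor$ *packets* of $2q$ bits, separated by $4q$ bits of filler. All remaining positions are filler too. The filler is uniformly random and is given to the algorithm for free. No window meets two packets. We compare two distributions.

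**Fresh.** The packets are independent and uniform.

**Repeated.** A *dictionary* of $M=\lfloor m/100\rfloor$ uniform strings of length $2q$ is drawn. Independently, each packet is a uniform cyclic rotation of a uniform dictionary entry.

In a repeated text, at least $mq$ starts share at most $2qM$ distinct $q$-grams. So $F\ge m^2q/(2M)\ge4n$.

Call a pair of distinct starts *planted* if, at some offset, their $q$-grams hold copies of the same dictionary bit. Two packets drawn from the same entry give $O(q)$ planted pairs. The expected number of planted pairs is therefore $O(qm^2/M)=O(n)$.

For any other pair of distinct starts, the $q$ comparisons form a loopless multigraph of degree at most two on independent bits. A spanning forest has at least $q/2$ edges, and these edges mismatch independently with probability $1/2$. With high probability, every such pair has distance above $q/8$.

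So a fresh text has $F=F_\gamma=n$ with high probability. A repeated text has $F_\gamma=O(n)$ with probability $0.99$. Let the algorithm *accept* when its estimate exceeds $2n$. For small $\varepsilon_0$, it accepts fresh texts with probability at most $0.35$ and repeated texts with probability at least $0.65$.

### 5.2. Reduction to One Packet

Fix the coins and the filler. From each state, the algorithm processes the next packet by a decision tree whose leaves give the next state. The *cost* $c$ of a tree is its expected depth on a fresh packet. A *test* is a function $\psi$ on the leaves such that $|\psi|\le1$ and $\mathbf E\,e^\psi=1$ on a fresh packet.

**Lemma 4.** Suppose the following holds for each tree that the algorithm uses and each test on it. With probability $1-2^{-S}n^{-2}$ over the dictionary, the mean of $\psi$ on a packet drawn from that dictionary is at most $\Delta c$. Then $T\ge1/(300\Delta)$.

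PROOF. Consider a reachable state $v$ at a given packet boundary, and suppose that all later packets are fresh. Let $A(v)$ be the acceptance probability. Let $R(v)\le T$ be the expected number of packet symbols still to be read. Put
$$\phi(v)=1+A(v)+\frac{R(v)}{100T}\in[1,2.01].$$
On a fresh packet, the next state $v'$ satisfies $\mathbf E\,\phi(v')=\bar\phi$, where $\bar\phi=\phi(v)-c/(100T)$. Therefore $\psi=\ln(\phi(v')/\bar\phi)$ is a test. It does not depend on the dictionary.

There are at most $m2^S$ such tests, so with high probability the dictionary satisfies the hypothesis for all of them. Given such a dictionary, the packets are independent and
$$\mathbf E[\ln\phi(v')\mid v]\le\ln\bar\phi+\Delta c\le\ln\phi(v)-\frac c{300T}+\Delta c.$$
If $T<1/(300\Delta)$, then $\ln\phi$ is a supermartingale. Comparing its first and last values gives
$$(\ln2)\Pr[\text{accept}\mid\text{repeated}]\le\ln\big(1.01+\Pr[\text{accept}\mid\text{fresh}]\big)+o(1).$$
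By concavity, this survives averaging over the coins and the filler. But $0.65\ln2>0.45$ and $\ln1.36<0.31$, a contradiction. ■

Put $r=S+O(\log n)=O(S)$, with a large enough constant to absorb the union bounds below. A tree of depth zero has $\psi=0$, so we assume $c\ge1$.

### 5.3. Unrestricted Skipping

Let $\tau=\lceil\sqrt q\rceil$ and $K=c/\sqrt q$. Call a leaf *shallow* if its depth is at most $\tau$, and *deep* otherwise. For a function $f$ on the leaves and a uniform string $w$ of length $2q$, let $G_f(w)$ be the average of $f$ over the rotations of $w$. The dictionary mean of $f$ is an average of $M$ independent copies of $G_f$.

**Lemma 5.** Let $f$ take values in $[0,b]$, have fresh mean $\nu$, and be determined by the first $\tau$ reads. Then
$$\mathbf E\,G_f^k\le\prod_{i=0}^{k-1}(\nu+ibK).$$

PROOF. The left side is the expected product of $f$ over $k$ runs of the tree, truncated at depth $\tau$, on independent rotations of one string. Expose the bits of the string as they are read. After $i$ runs, at most $i\tau$ bits are exposed.

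Couple the next run with a run on a fresh packet. The positions read on the fresh packet are independent of the rotation. The two runs agree unless one of these positions is rotated onto an exposed bit. This has probability at most $c\cdot i\tau/(2q)\le iK$. So the next factor has conditional mean at most $\nu+ibK$. ■

PROOF OF THEOREM 3(a). Put $\lambda=Kr(\log n)/M$, and note that $\lambda\ge1/n$. Leaves with $|\psi|\le1/n$ contribute $O(\lambda)$ to any mean.

Split the other leaves into $O(\log n)$ groups, according to the sign of $\psi$, the dyadic range $(b/2,b]$ of $|\psi|$, and whether they are deep. For one group, let $f$ equal $|\psi|$ on the group and zero elsewhere, and let $\nu$ be its fresh mean. Then $b\nu\le2\mathbf Ef^2$. We claim that, with probability $1-2e^{-r}$, the dictionary mean of $f$ differs from $\nu$ by
$$O\big(\sqrt{\lambda b\nu}+\lambda\big).\tag{2}$$

*Shallow groups.* Lemma 5 and (B3) give the upper tail. Lemma 5 also gives $\mathrm{Var}\,G_f\le\nu bK$. Since $G_f\ge0$, (B1) applied to $-G_f$ bounds the downward deviation by $\sqrt{2\nu bKr/M}+\nu r/M$. The assumption $S\le n/q^{3/2}$ gives $r/M=O(K)$. Together with $\nu\le b$, this proves (2).

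*Deep groups.* Let $H(w)$ be the fraction of rotations that reach a deep leaf. Whether a run is deep is determined by its first $\tau$ reads, and $\mathbf EH\le c/\tau\le K$. By Lemma 5, $\mathbf EH^k\le k!K^k$. It follows that $\Pr[H>aK]\le2e^{-a/2}$.

Take $a$ to be a large constant times $\log n$. Since $G_f\le bH$, Cauchy–Schwarz gives
$$\mathbf E\,G_f^k\le\nu(abK)^{k-1}+b^k\sqrt{\mathbf EH^{2k}\cdot\Pr[H>aK]}\le k!\,(abK)^{k-1}(\nu+n^{-3}).$$
Now (B2), applied to $G_f$ and $-G_f$, proves (2).

Sum (2) over the groups and apply Cauchy–Schwarz. The dictionary mean of $\psi$ is at most
$$\mathbf E\psi+O\Big(\sqrt{\lambda\log n\cdot\mathbf E\psi^2}+\lambda\log n\Big),$$
where the expectations are over a fresh packet. On $[-1,1]$ we have $e^z\ge1+z+z^2/3$, so $\mathbf E\psi\le-\mathbf E\psi^2/3$. The displayed quantity is therefore at most $O(\lambda\log n)$. Lemma 4 applies with $\Delta=O(S\sqrt q\log^2n/n)$. ■

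### 5.4. Blind Skipping and Relative Error

PROOF OF THEOREM 3(b). A blind tree reads a fixed set of $c$ positions of the packet. Each bit of a dictionary entry is thus read in exactly $c$ of the $2q$ rotations. Finner's inequality gives
$$\mathbf E\exp(2qG_\psi/c)\le(\mathbf E\,e^\psi)^{2q/c}=1.$$
By Markov's inequality, the dictionary mean exceeds $cr/(2qM)$ with probability at most $e^{-r}$. Lemma 4 applies with $\Delta=O(S/n)$. ■

PROOF OF THEOREM 3(c). We change the texts. Let $u=\lfloor q/4\rfloor$. A packet now has length $q+2u$. It is zero except for one *special* symbol at a uniform position in $[2u,3u)$. The filler consists of distinct symbols used nowhere else.

In a fresh text, the special symbols are uniform over $n^3$ nonzero values. In a repeated text, they are drawn from a dictionary of $M$ such values.

No $q$-gram is all zero, so a fresh text has $F=n$ with high probability. In a repeated text, at least $2um$ starts share at most $3uM$ distinct $q$-grams. Taking $M$ to be a small constant times $m$ makes $F/n$ exceed any prescribed constant. The algorithm thus distinguishes the two distributions, and Lemma 4 holds as before.

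Suppose that a tree examines $k$ of the $u$ candidate positions along its all-zero path. Then $c\ge k/2$. The tree finds the special symbol with probability $\alpha=k/u$, whatever its value. If $\alpha=0$ there is nothing to prove.

For special symbol $w$, the mean of a test is $G(w)=(1-\alpha)\psi_0+\alpha\psi_1(w)$. Here $\psi_0$ is its value on the all-zero path, and $\psi_1(w)$ is its mean given that the symbol is found. By the weighted AM–GM inequality and Jensen's inequality,
$$\big(\mathbf E\,e^{G/\alpha}\big)^\alpha=e^{(1-\alpha)\psi_0}\big(\mathbf E\,e^{\psi_1}\big)^\alpha\le(1-\alpha)e^{\psi_0}+\alpha\,\mathbf E\,e^{\psi_1}\le1.$$
So, with probability $1-e^{-r}$, the dictionary mean is at most $\alpha r/M\le2cr/(uM)$. Again $\Delta=O(S/n)$. ■

## 6. Related Work

The self-join algorithm of [4] deterministically bounds the skipped mass and obtains roughly a factor 4. McGregor, Pavan, Tirthapura and Woodruff [17] estimate the second moment from a rate-$p$ sample in $\tilde O(1/p)$ space. Diakonikolas, Gouleakis, Kane and Rao [10] prove lower bounds of the same shape for uniformity testing. These works treat items as indivisible, which corresponds to $q=1$. Sampling has also been used to find frequent $q$-grams [18], with error proportional to the length of the text.

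Trails are Pollard's kangaroo walks [19], stopped at distinguished points as in van Oorschot and Wiener [21]. The closest earlier use on strings is the locality-preserving hashing for shifts of Boyle et al. [6], which builds on Dinur, Keller and Klein [11]. These works obtain the quadratic synchronization effect for random strings, and [6] also treats strings that are far from their own shifts. We add the analysis for arbitrary texts, the estimator that pays for short trails with near-periods, and the tradeoff between reads and memory. Our labels are the coordinate sampling of Indyk and Motwani [16]. Testing all shifts with square-root many reads is a standard device, used for example in [3].

Lemma 5 is a repeated-run moment argument in the style of Impagliazzo and Kabanets [15]. Its collision count parallels the preprocessing lower bounds for discrete logarithms [9]. Those bounds concern one challenge, whereas Lemma 4 accumulates very small advantages over a stream of packets. Related hybrid arguments for memory-bounded distinguishers appear in [13]. Finner's inequality is used here much as in the tail bounds for read-$k$ families [14].

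## 7. Concluding Remarks & Extensions

With error $\varepsilon F_\gamma$, and in the range of Table 1, the product of reads and memory is $\tilde\Theta(n/\sqrt q)$. Skipping that ignores nearby contents has product $\tilde\Theta(n)$.

Our cost measure counts symbols read, not processor time. We ran no experiments, and the hidden factors are too large to promise a gain at the value $q=32$ used in [4].

We have not determined the tradeoff for $S>\sqrt n/q$. Nor have we optimized the dependence on $\varepsilon$, $\gamma$ and $\log n$. Without skipping, the optimal dependence of memory on $\varepsilon$ and $n$ is known [7].

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] T. Batu, F. Ergün, J. Kilian, A. Magen, S. Raskhodnikova, R. Rubinfeld, and R. Sami. A sublinear algorithm for weakly approximating edit distance. In *STOC*, 2003.

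[4] S. Bhattacharyya, A. Madeira, S. Muthukrishnan, and T. Ye. How to scalably and accurately skip past streams. In *ICDE Workshops*, 2007.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, and O. Klein. Locality-preserving hashing for shifts with connections to cryptography. In *ITCS*, 2022.

[7] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025.

[8] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[9] H. Corrigan-Gibbs and D. Kogan. The discrete-logarithm problem with preprocessing. In *EUROCRYPT*, 2018.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

[11] I. Dinur, N. Keller, and O. Klein. An optimal distributed discrete log protocol with applications to homomorphic secret sharing. In *CRYPTO*, 2018.

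[12] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

[13] S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. In *RANDOM*, 2020.

[14] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1), 2015.

[15] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *RANDOM*, 2010.

[16] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[17] A. McGregor, A. Pavan, S. Tirthapura, and D. P. Woodruff. Space-efficient estimation of statistics over sub-sampled streams. In *PODS*, 2012.

[18] L. Pellegrina, C. Pizzi, and F. Vandin. Fast approximation of frequent $k$-mers and applications to metagenomics. arXiv:1902.10168, 2019.

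[19] J. M. Pollard. Monte Carlo methods for index computation (mod $p$). *Mathematics of Computation*, 32, 1978.

[20] S. Singh, C. Estan, G. Varghese, and S. Savage. Automated worm fingerprinting. In *OSDI*, 2004.

[21] P. C. van Oorschot and M. J. Wiener. Parallel collision search with cryptanalytic applications. *Journal of Cryptology*, 12(1), 1999.
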